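# Auditing Fairness before Outcomes Mature: Point Identification and an Arcsine Law under Unobserved Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Audits of need-based inequity ask how often a resource reaches the people who would suffer an adverse outcome without it. When decisions depend on unrecorded information and the outcome is slow to mature, existing audits only bound this rate, and the bounds can be vacuous for rare outcomes. We show that the rate is point identified by data from before the resource existed, together with arbitrarily short follow-up of the untreated, if hidden factors act proportionally on the hazard. The baseline hazard, the distribution of hidden risk and the allocation rule are all unknown. We then determine what finite samples can deliver. If the outcome has prevalence $m\le 1/2$ and hidden risk has relative second moment at most $K$, uniformly consistent estimation is possible exactly when $Km\le1$. If a fraction $r$ of eventual events falls within the follow-up window, the minimax error is $n^{-\arcsin(r)/\pi+O(Km)}$ for small $Km$, up to logarithms. For a nonparametric class containing the gamma and lognormal risk distributions, we find the exact exponent at every prevalence. Confidence intervals with finite-sample coverage attain these rates.

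## 1 INTRODUCTION

When a drug or another scarce resource is introduced, we would like to know whether it reaches those who need it at equal rates across groups. Byun et al. (2024) measure this by the *treatment rate among the needy*: the probability of being treated, given that one would suffer an adverse outcome without treatment. Two things make this rate hard to learn. Decision makers act on information that is absent from the records. The outcome may also take years to occur, whereas an audit is most useful soon after rollout.

Byun et al. address both problems with data from before the resource was available. They derive bounds that allow any confounding, and narrower bounds when confounding is limited by a parameter $\gamma$. In their study of Paxlovid, the first bounds are vacuous because mortality is rare. The second separate Black and White patients only for $\gamma\le1.11$. More data of the same kind cannot remove this ambiguity.

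Our starting point is that an early audit has a few outcomes, since some untreated people have already had the event. These people are unrepresentative, because the frailest fail first, and the speed at which later events will arrive is unknown. Pre-availability data resolve both difficulties if hidden factors multiply the hazard. The incidence curve of the untreated is then an *analytic function of the pre-availability incidence curve*, however irregular either curve is in time. Any initial segment therefore determines the treatment rate among the needy, with no limit on confounding (Theorem 1).

Analytic continuation can be unstable, so most of our work concerns estimation. The difficulty is that the domain of analyticity depends on the distribution of hidden risk, which is not identified. We find the exact horizon up to which an audit can extrapolate (Theorem 2). For rare outcomes, we prove nearly matching bounds on the minimax error (Theorem 3). For generalized gamma convolutions, we find the exact exponent by showing that gamma frailty is least favorable (Theorem 4). We also give an explicit estimator that accommodates arbitrary covariates and needs no treatment model (Theorem 5).

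Rarity of the outcome works in the auditor's favor here. At the mortality rates reported by Byun et al., between 1.0% and 1.7%, our intervals shrink to a point even if the standard deviation of hidden risk is allowed to be 7.5 times its mean.

## 2 RELATED WORK

**Fairness and Causality.** The estimand is the opportunity rate of Mishler et al. (2021). Rambachan et al. (2022) and Byun et al. (2024) bound such quantities under unobserved confounding, and Ji et al. (2023) give general inference for covariate-assisted bounds. With complete follow-up, the rate follows from the subtraction used under one-sided noncompliance (Imbens and Rubin, 1997). Approaches to incomplete follow-up use surrogates (Athey et al., 2019) or several short-term proxies (Imbens et al., 2022). We use only the times of early events.

**Frailty and Identification.** Proportional frailty is a standard model of hidden heterogeneity (Vaupel et al., 1979) and of omitted confounders in Cox regression (Lin et al., 1998). Classical results identify the model using regressors independent of the frailty (Elbers and Ridder, 1982). Analyticity of Laplace transforms is a familiar tool in that literature (Abbring and van den Berg, 2003). Without such regressors, a survival curve does not identify the frailty law; see Liu (2026) for a recent account. Deaner and Ku (2024) extrapolate durations by assuming a fixed relation between the aggregate hazards of two groups. We need neither independent regressors nor such a relation.

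**Analytic Continuation.** Brown and Grabovsky (2024) found the exponent $(2/\pi)\arcsin(1/x)$ for deterministic extrapolation of completely monotone functions from $[0,1]$ to $x$. This is the closest mathematical result, and it corresponds to a known baseline hazard. Our extrapolation formula uses Carleman's classical device of a damping function (Aizenberg, 1993). Polyanskiy and Wu (2019) use complex analysis to obtain minimax rates for mixture functionals with a known kernel. The additional problem here is that the time scale, and hence the kernel, is unknown.

## 3 PRELIMINARIES

**Notation.** Let $X$ be covariates, which include group membership, and let $T\in\{0,1\}$ be treatment, assigned at time $0$. Let $\Theta\in(0,\infty]$ be the time at which the adverse event would occur without treatment. For a horizon $\tau$, the untreated outcome is $Y(0)=1\{\Theta\le\tau\}$. Probabilities refer to the post-availability population of one group. Define
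$$F(t\mid x)=P(\Theta\le t\mid X=x),\qquad F_0(t\mid x)=P(T=0,\Theta\le t\mid X=x).$$
We write $\mathbb H=\{z:\operatorname{Re}z>0\}$ and $\omega(\rho)=(2/\pi)\arcsin\rho$.

**Availability of Treatment and Outcome Data.** A pre-availability record contains $X$ and $\Theta$, censored at $\tau$. A post-availability record contains $X$ and $T$. If $T=0$, it also contains $\Theta$, censored at a time $t_0\in(0,\tau)$. Thus we add event times and a short follow-up window to the data of Byun et al. We make no assumption about the outcomes of treated people. Records are independent, and identically distributed within each period.

**Assumption 1 (Stable Baseline Risk).** The curve $F(\cdot\mid x)$ on $[0,\tau]$ is the same in both periods. The post-availability law of $X$ is absolutely continuous with respect to its pre-availability law.

## 4 ANALYSIS OF INEQUITY

### 4.1 Equity in Treatment Allocation

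**Definition 1.** The treatment rate among the needy is $\psi=P(T=1\mid Y(0)=1)$. Inequity is the difference between its values in two groups.

We study one group at a time. Intervals for inequity then follow from a union bound. Since every needy person is either treated or untreated,
$$\psi=1-\frac{E\,F_0(\tau\mid X)}{E\,F(\tau\mid X)}.\tag{1}$$
The denominator is identified, but $F_0$ is observed only up to $t_0$.

### 4.2 Identification under Arbitrary Unmeasured Confounding

**Assumption 2 (Proportional Frailty).** There are an unobserved $Z\in[0,\infty)$ and a finite function $\Lambda(t,x)$, continuous and nondecreasing in $t$ with $\Lambda(0,x)=0$, such that
$$P(\Theta>t\mid X,Z,T)=\exp\{-Z\Lambda(t,X)\},\qquad 0\le t\le\tau .$$

The joint law of $(X,Z,T)$ is unrestricted. The frailty $Z$ may summarize any number of hidden variables, and treatment may be a deterministic function of them. In fact, every law of $(X,T,Y(0))$ with $P(Y(0)=0\mid X,T)>0$ is allowed: take $Z=-\log P(Y(0)=0\mid X,T)$ and $\Lambda=t/\tau$. The assumption restricts only the timing of events.

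**Theorem 1 (Point identification).** *Suppose Assumptions 1 and 2 hold, and $F(t_0\mid X)>0$ almost surely on $\{F(\tau\mid X)>0\}$. Then the observed distributions determine $\psi$.*

To see why, suppress $x$ and put
$$u(z)=E[1-e^{-zZ}],\qquad v(z)=E[(1-T)(1-e^{-zZ})],\qquad \varphi=v\circ u^{-1}.$$
Since $F=u\circ\Lambda$ and $F_0=v\circ\Lambda$, we have
$$F_0(t)=\varphi(F(t)).\tag{2}$$
The baseline hazard has disappeared, and $\varphi$ is analytic. Early follow-up reveals $\varphi$ on an interval, and the pre-availability data tell us where to evaluate it. Appendix A gives the proof.

### 4.3 The Horizon of an Early Audit

In this subsection and the next, we work within one stratum of $X$, with $n$ records from each period. Let
$$m=F(\tau),\qquad r=\frac{F(t_0)}{F(\tau)}\in(0,1),\qquad \delta=\frac1{\sqrt{nm}}.$$
Thus $m$ is the prevalence of need, $r$ is the share of events that occur early, and $\delta$ is the scale of the sampling error under complete follow-up.

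Let $\mathcal M_K$ be the class of models with $EZ^2/(EZ)^2\le K$, and set $\kappa=Km$. The class $\mathcal M_\infty$ has no moment restriction. The parameter $K$ limits how unequal risks are. It places no limit on how treatment depends on them.

**Confidence intervals.** Fix a class $\mathcal M$ and a level $\alpha$. Put $\ell=\log(8/\alpha)$ and $b(q)=3(\sqrt{q\ell/n}+\ell/n)$. Accept a model in $\mathcal M$ with prevalence $\tilde m>0$ if its curves $\tilde F$ on $[0,\tau]$ and $\tilde F_0$ on $[0,t_0]$ lie uniformly within $b(\tilde m)$ of the empirical curves. Let $\widehat{CI}$ be the smallest closed interval containing the values of $\psi$ of all accepted models. It has coverage at least $1-\alpha$ for every $n$ (Lemma 5), and it requires no knowledge of $m$ or $r$.

**Minimax error.** Let $R_n(\mathcal M)$ be the infimum of the $e$ for which some estimator has $P(|\hat\psi-\psi|>e)\le1/4$ in every model in $\mathcal M$ with the given $m$ and $r$.

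**Theorem 2 (Exact horizon).** *Fix $m\in(0,1/2]$, $r\in(0,1)$ and $K\in[1,\infty]$. Then*
$$\lim_{n\to\infty}R_n(\mathcal M_K)=\tfrac12\big(1-\max\{r,1/\kappa\}\big)_+ .$$
*If $\kappa<1$, there is a $\beta=\beta(r,\kappa)>0$ such that $\widehat{CI}$ has length $O(n^{-\beta})$ with probability at least $1-\alpha$.*

An audit can therefore extrapolate up to cumulative incidence $1/K$, however short its window. Beyond that point, events may come from a hidden subpopulation that has almost no early events.

### 4.4 Optimal Rates

**Theorem 3 (Arcsine law for rare outcomes).** *Let $K\ge2$, $\kappa\le1/4$ and $nm\ge1$. Put $r_\kappa=r(1-2\kappa)/(1-2\kappa r)$. There are constants $c,C>0$, depending only on $r$, such that*
$$\frac{c\,\delta\,(1+\kappa/\delta)^{1-\omega(r)}}{\log^4(e+\kappa/\delta)}\;\le\;R_n(\mathcal M_K)\;\le\;C\,\delta\,(1+\kappa/\delta)^{1-\omega(r_\kappa)}.$$

The two exponents differ by $O(\kappa)$. If $\kappa\le\delta$, an early audit has the same order of error as one with complete follow-up. If $m$ and $K$ are fixed and $n$ grows, the error is $n^{-\arcsin(r)/\pi+O(\kappa)}$ up to logarithms. For example, a window containing half of the events gives a rate close to $n^{-1/6}$.

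The exponent can be found exactly, at any prevalence, for a large class of frailty laws. A *generalized gamma convolution* is a law with
$$-\log Ee^{-zZ}=az+\int_{(0,\infty)}\log(1+z/t)\,\mu(dt)$$
for some $a\ge0$ and some nonnegative measure $\mu$. This class contains the gamma, inverse gamma, inverse Gaussian and lognormal laws, and it is closed under scaling and independent sums (Bondesson, 1992). Let $\mathcal G_\sigma$ be the class of models with such a frailty and with $\operatorname{Var}Z\le\sigma^2(EZ)^2<\infty$. The allocation rule remains arbitrary.

**Theorem 4 (Exact exponent).** *For fixed $m,r\in(0,1)$ and $\sigma>0$,*
$$R_n(\mathcal G_\sigma)=n^{-\beta+o(1)},\qquad \beta=\frac1\pi\arcsin\frac{(1-rm)^{-\sigma^2}-1}{(1-m)^{-\sigma^2}-1}.$$

The upper bounds in Theorems 3 and 4 also hold for the length of $\widehat{CI}$, with probability at least $1-\alpha$ and constants depending on $\alpha$. The lower bounds hold even if $F$ is known exactly. The proofs are in Appendices B–D.

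### 4.5 Estimation with Covariates

We now allow an arbitrary covariate space, on which the baseline hazard, frailty law and allocation rule may all vary. The estimator is a weighted count of early untreated events.

For $0<s<s'$ and $N\ge0$, define
$$\mathcal E_Nh=\frac{e^{N\arccos(s/s')}}{\pi}\int_0^s h(\zeta)\,\sin\!\Big(N\operatorname{arcosh}\frac s\zeta\Big)\frac{2s'}{s'^2-\zeta^2}\,d\zeta.\tag{3}$$
Given $r\in(0,1)$ and $\kappa\in(0,1/4]$, take $s=r/(1-2\kappa r)$, $s'=1/(1-2\kappa)$ and $y(\zeta)=\zeta/(1+2\kappa\zeta)$. Then $y(s)=r$, $y(s')=1$ and $s/s'=r_\kappa$. For a bounded function $g$ on $[0,r]$, set
$$g^\circ(\zeta)=\frac{g(y(\zeta))-y(\zeta)g(r)/r}{(1+\zeta)^2},\qquad \mathcal L_Ng=\frac{g(r)}r+(1+s')^2\,\mathcal E_Ng^\circ .$$
The first term of $\mathcal L_N$ treats late events as if they resembled early ones. The second corrects for the depletion of frail individuals.

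Fit any survival model $\hat F(t\mid x)$ to the pre-availability data, continuous in $t$ and zero at $t=0$, and regard it as fixed. Write $\hat m(x)=\hat F(\tau\mid x)>0$. For each of $n$ post-availability records, let $t_i(y)$ be the first time at which $\hat F(t\mid X_i)=y\,\hat m(X_i)$, and put
$$g_i(y)=(1-T_i)\,1\{\Theta_i\le t_i(y)\}.$$
The estimator is $\hat\psi=1-\sum_i\mathcal L_Ng_i\big/\sum_i\hat m(X_i)$, clipped to $[0,1]$.

**Theorem 5.** *Suppose Assumption 2 holds and, almost surely,*
$$\hat F(t_0\mid X)\ge r\,\hat m(X),\qquad \hat m(X)\,\frac{E[Z^2\mid X]}{E[Z\mid X]^2}\le\kappa\le\frac14 .$$
*Let $m=P(Y(0)=1)$, and let $\bar\delta$ satisfy*
$$(nm)^{-1/2}+m^{-1}E\sup_{t\le\tau}|\hat F(t\mid X)-F(t\mid X)|\le\bar\delta\le1.$$
*With $N=(2/\pi)\log(1+\kappa/\bar\delta)$,*
$$E|\hat\psi-\psi|\le C\,\bar\delta\,(1+\kappa/\bar\delta)^{1-\omega(r_\kappa)},$$
*where $C$ depends only on $r$.*

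The dimension of $X$ enters only through the accuracy of the pre-availability model.

### 4.6 Time-Varying Hidden Health

Hidden risk need not be constant over time.

**Proposition 1.** *Replace Assumption 2 by the following. On the time scale $\Lambda$, a hidden state follows a finite Markov chain, and the event occurs at a rate determined by the current state. Given the initial state, $T$ is independent of everything that follows.*

*(a) Theorem 1 holds for any number of states, any transition rates and any initial law.*

*(b) In one stratum, consider the class in which the chain is stationary and reversible and the initial event rate $Z$ has $EZ^2/(EZ)^2\le K$. If $\kappa\le1/4$ and $nm\ge1$, then $\widehat{CI}$ has length at most $C(r,\alpha)\sqrt K\,\delta^{\omega(r_\kappa)}$ with probability at least $1-\alpha$.*

## 5 DISCUSSION

The timing of early events can replace a bound on confounding in an audit of long-term need. The identification argument uses only that two cohorts share a baseline hazard, whatever their frailty laws. It therefore also recovers the long-term survival of a control arm that crosses over early, given a dissimilar external cohort with that baseline hazard.

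Some restriction on timing is unavoidable, since a hidden factor that acts only after $t_0$ leaves no early trace. Our results also rely on stable baseline risk and, for confidence intervals, on a bound on heterogeneity. We have not reanalyzed the Paxlovid data. The exact exponent for $\mathcal M_K$ at fixed $\kappa<1$ remains open, as do the correct logarithmic factors.

## References

Abbring, J. and van den Berg, G. (2003). The nonparametric identification of treatment effects in duration models. *Econometrica*.

Aizenberg, L. (1993). *Carleman's Formulas in Complex Analysis*. Kluwer.

Athey, S., Chetty, R., Imbens, G. and Kang, H. (2019). The surrogate index. NBER working paper.

Bondesson, L. (1992). *Generalized Gamma Convolutions and Related Classes of Distributions and Densities*. Springer.

Brown, H. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. *SIAM J. Math. Anal.*

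Byun, Y., Sam, D., Oberst, M., Lipton, Z. and Wilder, B. (2024). Auditing fairness under unobserved confounding. *AISTATS*.

Deaner, B. and Ku, H. (2024). Causal duration analysis with diff-in-diff. Preprint.

Elbers, C. and Ridder, G. (1982). True and spurious duration dependence. *Rev. Econ. Stud.*

Imbens, G., Kallus, N., Mao, X. and Wang, Y. (2022). Long-term causal inference under persistent confounding via data combination. Preprint.

Imbens, G. and Rubin, D. (1997). Estimating outcome distributions for compliers in instrumental variables models. *Rev. Econ. Stud.*

Ji, W., Lei, L. and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

Lin, D., Psaty, B. and Kronmal, R. (1998). Assessing the sensitivity of regression results to unmeasured confounders in observational studies. *Biometrics*.

Liu, X. (2026). What do survival data identify about individuals? arXiv:2603.24276.

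Mishler, A., Kennedy, E. and Chouldechova, A. (2021). Fairness in risk assessment instruments. *FAccT*.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation. Preprint.

Rambachan, A., Coston, A. and Kennedy, E. (2022). Counterfactual risk assessments under unmeasured confounding. Preprint.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Vaupel, J., Manton, K. and Stallard, E. (1979). The impact of heterogeneity in individual frailty on the dynamics of mortality. *Demography*.

## A Proof of Theorem 1

If $F(\tau\mid x)=0$, then $F_0(\tau\mid x)=0$. Otherwise fix $x$ and suppress it.

The functions $u$ and $v$ are holomorphic on $\mathbb H$. On $(0,\infty)$ they satisfy $0\le v'\le u'$ and $u'>0$. Hence $\varphi$ is real analytic on $(0,P(Z>0))$, with $0\le\varphi'\le1$. This interval contains $F(\tau)$, because $\Lambda(\tau)<\infty$.

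Consider two models with the same observed distributions. By Assumption 1 they share $F$, which is continuous. By (2), their functions $\varphi$ agree on $(0,F(t_0)]$. The identity theorem shows that they agree at $F(\tau)$. The models thus share $F_0(\tau\mid x)$ for almost every $x$, and (1) completes the proof. ∎

Below, we extend $\varphi$ continuously to $[0,\infty)$ by making it constant beyond $P(Z>0)$. It is nondecreasing, 1-Lipschitz and unchanged when $Z$ is rescaled.

## B Extrapolation with an Unknown Baseline Hazard

**Lemma 1.** *Let $h$ be holomorphic on $\mathbb H$ with $|h|\le B$, and let $\rho=s/s'<1$. Then*
$$|h(s')-\mathcal E_Nh|\le Be^{-N\arcsin\rho}.$$
*For any bounded $g$, we have $|\mathcal E_Ng|\le c_\rho e^{N\arccos\rho}\sup_{(0,s]}|g|$, where $c_\rho=\pi^{-1}\log\frac{1+\rho}{1-\rho}$. Consequently, if $|h|\le\varepsilon\le B$ on $(0,s]$, then*
$$|h(s')|\le(1+c_\rho)\,\varepsilon^{\omega(\rho)}B^{1-\omega(\rho)}.\tag{4}$$

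*Proof.* By replacing $h(z)$ with $h(z+\eta)$ and letting $\eta\downarrow0$, we may assume that $h$ is continuous on $\overline{\mathbb H}$.

The function $J(z)=\exp\{-N\arccos(s/z)\}$ is holomorphic and bounded by $1$ on $\mathbb H\setminus(0,s]$. Its modulus on the imaginary axis is $e^{-\pi N/2}$. Its values just above and below $\zeta\in(0,s)$ are $\exp\{\mp iN\operatorname{arcosh}(s/\zeta)\}$.

Apply the residue theorem to $h(z)J(z)\,2s'/(z^2-s'^2)$ on this slit half-plane. The residue is $h(s')J(s')$. The two sides of the slit contribute $J(s')\mathcal E_Nh$. The imaginary axis contributes at most
$$\frac{Be^{-\pi N/2}}{2\pi}\int_{\mathbb R}\frac{2s'}{q^2+s'^2}\,dq=Be^{-\pi N/2}.$$
Dividing by $J(s')$ proves the first claim. The second follows by integrating the kernel in (3). For (4), take $e^{\pi N/2}=B/\varepsilon$. ∎

We use two elementary facts. First, a holomorphic function whose derivative has positive real part on a convex domain is injective there.

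Second, let $U$ be nonconstant and holomorphic on a domain $\mathcal D$ and continuous on its closure, with $U(z)\to\infty$ as $z\to\infty$ if $\mathcal D$ is unbounded. If a connected open set $\Omega$ meets $U(\mathcal D)$ and misses $U(\partial\mathcal D)$, then $\Omega\subset U(\mathcal D)$. Indeed, $\Omega\cap U(\mathcal D)$ is both open and closed in $\Omega$. We call this the *covering principle*.

**Lemma 2.** *Let $m>0$ be any number, suppose $EZ^2/(EZ)^2\le\kappa/m$, and put $f(y)=\varphi(my)/m$.*

*(a) If $\kappa<1$ and $r\in(0,1)$, then $f$ has a bounded holomorphic extension to a convex neighborhood of $[r/2,1]$. The neighborhood and the bound depend only on $r$ and $\kappa$.*

*(b) If $\kappa\le1/4$, then $f$ extends holomorphically to the disc $\Omega=\{y:\operatorname{Re}(1/y)>2\kappa\}$. For some $a\in[0,1]$, it satisfies $|f(y)-ay|\le2\kappa|y|^2$ there.*

*Proof.* Rescale so that $EZ=m$. Put $U=u/m$ and $V=v/m$, so that $f=V\circ U^{-1}$. Write $E^*[\,\cdot\,]=E[Z\,\cdot\,]/m$. Then $E^*Z\le\kappa$, and
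$$U'(z)=E^*e^{-zZ},\qquad V'(z)=E^*[(1-T)e^{-zZ}].$$
On $\overline{\mathbb H}$ we therefore have $|U''|\le\kappa$ and $|U(z)|,|V(z)|\le|z|$.

(a) For real $z\ge0$, Jensen's inequality gives $U'(z)\ge e^{-\kappa z}$. With $z_*=-\kappa^{-1}\log(1-\kappa)$, it follows that
$$U(z_*)\ge1,\qquad U'\ge1-\kappa\ \text{ on }[0,z_*].\tag{5}$$
Let $y_0\in[r/2,1]$ and $z_0=U^{-1}(y_0)\in[r/2,z_*]$. The open disc of radius $\varrho=\min\{r,1-\kappa\}/2$ about $z_0$ lies in $\mathbb H$. On it, $|U'-U'(z_0)|\le(1-\kappa)/2$, and so
$$|U(z)-U(z')|\ge(1-\kappa)|z-z'|/2.$$
Hence $U$ has a holomorphic inverse on the disc of radius $\varrho(1-\kappa)/2$ about $y_0$. These inverses agree with the real inverse on the real axis, so they agree with each other on overlaps. They define the required extension, which is bounded by $z_*+1$.

(b) Let $\mathcal D=\{z\in\mathbb H:|z|<1/\kappa\}$. There $|U'-1|<1$, so $U$ is injective. On $\overline{\mathcal D}\setminus\{0\}$,
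$$|U(z)-z|\le\frac{\kappa|z|^2}2\le\frac{|z|}2,\qquad\text{and hence}\qquad\Big|\frac1{U(z)}-\frac1z\Big|\le\kappa.$$
On $\partial\mathcal D\setminus\{0\}$ we have $\operatorname{Re}(1/z)\le\kappa$. Also $U(0)=0\notin\Omega$. Thus $U(\partial\mathcal D)$ misses $\Omega$. Both $\Omega$ and $U(\mathcal D)$ contain small positive numbers, so the covering principle gives $U^{-1}:\Omega\to\mathcal D$, with $|U^{-1}(y)|\le2|y|$.

Take $a=E^*[1-T]$. Then $(V-aU)'(z)=E^*[(1-T-a)(e^{-zZ}-1)]$ has modulus at most $\kappa|z|$. Hence $|V-aU|\le\kappa|z|^2/2$. Substituting $z=U^{-1}(y)$ proves the claim. ∎

**Lemma 3.** *In the setting of Lemma 2(b), let $\varepsilon>0$, $N=(2/\pi)\log(1+\kappa/\varepsilon)$ and $A=(1+\kappa/\varepsilon)^{1-\omega(r_\kappa)}$. Then, for every bounded $g$,*
$$|\mathcal L_Nf-f(1)|\le36\,\varepsilon A,\qquad|\mathcal L_Ng|\le C(r)\,A\sup_{[0,r]}|g|.$$

*Proof.* The map $y(\zeta)$ sends $\mathbb H$ onto $\Omega$, and $|y(\zeta)|\le|\zeta|$. By Lemma 2(b),
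$$|f(y)-yf(r)/r|\le2\kappa(|y|^2+|y|),$$
so $|f^\circ|\le4\kappa$ on $\mathbb H$. Now $f(1)=f(r)/r+(1+s')^2f^\circ(s')$ and $s'\le2$. Lemma 1 bounds the error by $36\kappa(1+\kappa/\varepsilon)^{-\omega(r_\kappa)}\le36\varepsilon A$.

For the second claim, use Lemma 1 with $|g^\circ|\le2\sup|g|$ on $(0,s]$, $r_\kappa\le r$ and $e^{N\arccos r_\kappa}=A$. ∎

The next lemma shows that the time scale of gamma frailty can be used throughout $\mathcal G_\sigma$.

**Lemma 4.** *For every model in $\mathcal G_\sigma$, the function $\zeta\mapsto\varphi\big(1-(1+\zeta)^{-1/\sigma^2}\big)$ extends holomorphically from $(0,\infty)$ to $\mathbb H$, with modulus at most $2$.*

*Proof.* Rescale so that $EZ=\sigma^{-2}$, and let $\Psi(z)=-\sigma^2\log Ee^{-zZ}$. Since $\Psi'(0)=1$, the defining representation becomes
$$\Psi(z)=E\,\frac{\log(1+Bz)}{B}$$
for a random variable $B\ge0$, with the integrand read as $z$ when $B=0$. Moreover $EB=\sigma^2\operatorname{Var}Z\le1$.

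The derivative $\Psi'(z)=E(1+Bz)^{-1}$ has positive real part, so $\Psi$ is injective on $\mathbb H$. Also $\Psi(z)\to\infty$ as $z\to\infty$ in $\overline{\mathbb H}$. This is clear if $B\equiv0$, and otherwise follows from $|1+Bz|^2\ge1+B^2|z|^2$.

We claim that $\Psi(i\mathbb R)$ misses
$$\Omega'=\log(1+\mathbb H)=\{w:|\operatorname{Im}w|<\pi/2,\ \operatorname{Re}e^w>1\}.$$
By symmetry it suffices to consider $iq$ with $q\ge0$. Put $\theta=\arctan(Bq)$ and $I=\operatorname{Im}\Psi(iq)=E[\theta/B]$. Since $I$ increases with $q$, we need only consider the initial interval of $q$ on which $I<\pi/2$.

The ratio $\theta/B$ is decreasing in $B$. Chebyshev's association inequality therefore gives $E\theta\le EB\cdot E[\theta/B]\le I$. Next, for $\theta,I\in[0,\pi/2]$,
$$\cos\theta\,\sin(I-\theta)\ge(I-\theta)\cos I .$$
For $\theta\ge I$, this follows from $\cos\theta\le\cos I$ and $\sin d\le d$. For $d=I-\theta>0$, it follows from $\sin d\ge d\cos d$ and $\cos\theta\cos d\ge\cos I$.

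Because $(1+iBq)^{-1}=e^{-i\theta}\cos\theta$, these inequalities give
$$\frac{d}{dq}\operatorname{Re}e^{\Psi(iq)}=-|e^{\Psi(iq)}|\,E[\cos\theta\sin(I-\theta)]\le-|e^{\Psi(iq)}|\,(I-E\theta)\cos I\le0.$$
Thus $\operatorname{Re}e^{\Psi(iq)}\le1$, which proves the claim.

By the covering principle, $\zeta\mapsto\Psi^{-1}(\log(1+\zeta))$ maps $\mathbb H$ holomorphically into $\mathbb H$. Its composition with $v$ is the required extension, and $|v|\le2$. ∎

## C Proofs of the Upper Bounds

For the true model and any accepted model, write $f(y)=\varphi(my)/m$ and $\tilde f(y)=\tilde\varphi(my)/m$. Both use the *true* prevalence $m$, so $1-\psi=f(1)$.

**Lemma 5.** *The true model is accepted with probability at least $1-\alpha$. On that event, if $nm\ge1$, every accepted model satisfies*
$$\sup_{[0,r]}|f-\tilde f|\le C_\alpha\delta,\qquad|1-\tilde\psi-\tilde f(1)|\le C_\alpha\delta .$$

*Proof.* In either sample, let $J\sim\mathrm{Bin}(n,q)$ count the observed events, where $q\le m$. Bernstein's inequality gives $|J-nq|\le\sqrt{2nm\ell}+\ell$, except with probability $\alpha/4$. Given $J\ge1$, the Dvoretzky–Kiefer–Wolfowitz inequality bounds the error of the empirical distribution of these event times by $\sqrt{\ell/(2J)}$, except with probability $\alpha/4$. The empirical incidence curve then has error at most
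$$\big(\sqrt{J\ell/2}+|J-nq|\big)/n\le b(m).$$
A union bound proves the first claim.

Suppose both models are accepted. Since $b(q)\le q/2+8\ell/n$, the inequality $\tilde m\le m+b(m)+b(\tilde m)$ gives $\tilde m\le3m+32\ell/n$. The observable curves of the two models thus differ by at most $b(m)+b(\tilde m)\le C_\alpha m\delta$.

The first bound now follows from (2) and the Lipschitz property of $\tilde\varphi$. For the second, use $1-\tilde\psi=\tilde\varphi(\tilde m)/\tilde m$ and
$$|\tilde\varphi(\tilde m)/\tilde m-\tilde\varphi(m)/m|\le2|\tilde m-m|/m.\qquad∎$$

We bound the length of $\widehat{CI}$ on this event. Its midpoint, with $\alpha=1/4$, then bounds $R_n$ by half that length.

**Upper bound in Theorem 2.** Suppose $\kappa<1$. We use the two-constants theorem (Ransford, 1995, §4.3). It says that a holomorphic function bounded by $B$ on a domain, and by $\varepsilon\le B$ on a segment inside it, is at most $\varepsilon^wB^{1-w}$ at any point off the segment. Here $w>0$ is the harmonic measure of the segment from that point.

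Apply this to $f-\tilde f$, with the neighborhood in Lemma 2(a) and the segment $[r/2,r]$. It gives $|f(1)-\tilde f(1)|\le C\delta^w$ with $w=w(r,\kappa)$. Lemma 5 yields the polynomial rate.

Suppose $\kappa\ge1$. If $1/\kappa\le r$, put $y_1=r$. Otherwise choose any $y_1\in(r,1/\kappa)$ and apply the preceding argument with $(m,r)$ replaced by $(my_1,r/y_1)$. In both cases, $\tilde f(y_1)=f(y_1)+o(1)$ uniformly. Since $\tilde f(1)-\tilde f(y_1)\in[0,1-y_1]$, the interval has length at most $1-y_1+o(1)$. Let $y_1$ approach $\max\{r,1/\kappa\}$. ∎

**Upper bound in Theorem 3.** Apply Lemma 3 with $\varepsilon=\delta$ to both $f$ and $\tilde f$. By linearity and Lemma 5,
$$|f(1)-\tilde f(1)|\le72\delta A+|\mathcal L_N(f-\tilde f)|\le C\delta A.\qquad∎$$

**Upper bound in Theorem 4.** Apply (4) to the difference of the two extensions in Lemma 4. Take $B=4$, $s=(1-rm)^{-\sigma^2}-1$, $s'=(1-m)^{-\sigma^2}-1$ and $\varepsilon=O(n^{-1/2})$. With Lemma 5, this gives length $O(n^{-\beta})$. ∎

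**Proof of Theorem 5.** Each $g_i$ is observed on $[0,r]$, because $t_i(r)\le t_0$. Put $\Delta(x)=\sup_t|\hat F(t\mid x)-F(t\mid x)|$ and $f_x(y)=\varphi_x(\hat m(x)y)/\hat m(x)$. By (2) and the Lipschitz property,
$$\big|E[g_i(y)\mid X_i=x]-\hat m(x)f_x(y)\big|\le\Delta(x),\qquad\big|F_0(\tau\mid x)-\hat m(x)f_x(1)\big|\le\Delta(x).$$
Apply Lemma 3 at each $x$ with $\varepsilon=\bar\delta$. Since $E\Delta(X)\le m\bar\delta$ and $E\hat m(X)\le2m$,
$$|E\,\mathcal L_Ng_i-E\,F_0(\tau\mid X)|\le CAm\bar\delta .$$
Also $|\mathcal L_Ng_i|\le CA\,1\{\Theta_i\le t_0\}$. The sample mean of the $\mathcal L_Ng_i$ therefore has standard deviation at most $CA\sqrt{m/n}\le CAm\bar\delta$. Similarly, the sample mean of $\hat m(X_i)$ estimates $m$ with mean absolute error at most $3m\bar\delta$.

Finally, if $0\le a\le m$ and $m'>0$, the ratio $a'/m'$ clipped to $[0,1]$ lies within $(|a'-a|+|m'-m|)/m$ of $a/m$. Applying this to (1) proves the theorem. ∎

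**Proof of Proposition 1.** Let $Q$ be the generator, $Z$ the vector of event rates, and $w$ the vector of probabilities of no treatment given the initial state. Let $\langle\cdot,\cdot\rangle$ be the pairing weighted by the initial law, and put $H=\operatorname{diag}(Z)-Q$. Then $F=u\circ\Lambda$ and $F_0=v\circ\Lambda$, where
$$u(z)=\langle1,(I-e^{-zH})1\rangle,\qquad v(z)=\langle w,(I-e^{-zH})1\rangle .$$
These functions are entire. Since $H1=Z$, their derivatives are $\langle1,e^{-zH}Z\rangle$ and $\langle w,e^{-zH}Z\rangle$.

For real $z>0$, the entries of $e^{-zH}$ are nonnegative, and the set of positive entries does not depend on $z$. So $0\le v'\le u'$, and $u'>0$ unless no events occur. The argument of Appendix A now proves (a).

For (b), $H$ is self-adjoint and positive semidefinite, so $e^{-zH}$ is a contraction for $z\in\overline{\mathbb H}$. Rescale time so that $EZ=m$. Then
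$$|u''|=|\langle Z,e^{-zH}Z\rangle|\le Km^2,\qquad|v'|\le\sqrt K\,m.$$
The inversion of $U$ in Lemma 2(b) used only $U(0)=0$, $U'(0)=1$ and $|U''|\le\kappa$. It thus gives $|f(y)|\le2\sqrt K|y|$ on $\Omega$. Apply Lemma 5, and then (4) to $(f-\tilde f)(y(\zeta))/(1+\zeta)$, which is bounded by $4\sqrt K$. ∎

## D Proofs of the Lower Bounds

Each proof compares two models with the same frailty law and baseline hazard. Given the frailty law, put $s=u^{-1}(rm)$ and $s'=u^{-1}(m)$. Let $\Lambda$ interpolate linearly through $(0,0)$, $(t_0,s)$ and $(\tau,s')$. Both models then have the required $m$ and $r$, and the same pre-availability law.

If the two post-availability samples have total variation distance below $1/2$, then $R_n\ge|\psi_+-\psi_-|/2$. Otherwise an estimator would define two disjoint events, each with probability at least $3/4$ under its own model. By Pinsker's inequality, it suffices that the divergence between single records satisfies $n\chi^2\le1/4$.

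**Lower bound in Theorem 2.** Only $\kappa>1$ needs proof. Choose $p$ with $\max\{rm,1/K\}<p<m$. Let $Z$ equal $1$, $\eta$ and $0$ with probabilities $p$, $(1-p)/2$ and $(1-p)/2$, where $0<\eta<1$. Then $EZ^2/(EZ)^2\le1/p\le K$ and $P(Z>0)>1/2\ge m$.

In one model, treat exactly those with $Z=\eta$. In the other, treat exactly those with $Z=0$. The first has $\psi\ge1-p/m$, and the second has $\psi=0$.

The laws of one record differ by at most $\eta s$ in total variation, and $s\le-\log(1-rm/p)$. For any $n$, a small enough $\eta$ therefore gives $R_n\ge(1-p/m)/2$. Let $p$ decrease to $\max\{rm,1/K\}$. ∎

The remaining bounds use an allocation rule that oscillates as a function of frailty.

**Lemma 6.** *Let $p\ge3$ be an integer, $0<s<s'$ and $N\ge1$. There is a real function $k$ on $[1,\infty)$ with $|k(w)|\le w^{-p}$ whose Laplace transform $D(z)=\int_1^\infty e^{-zw}k(w)\,dw$ satisfies*
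$$D(0)=0,\qquad\sup_{(0,s]}|D'|\le Ce^{-\pi N/2},\qquad D(s')\ge cN^{-p}e^{-N\arcsin(s/s')}.$$
*The constants depend only on $p$ and on positive upper and lower bounds for $s'$.*

*Proof.* Put $G(z)=e^{-\pi N/2}\cosh(N\arccos(s/z))$. The principal arccosine changes sign across $(1,\infty)$, and $\cosh$ is even. Hence $G$ is holomorphic on $\mathbb C\setminus[-s,0]$.

If $a\in(\pi/2,\pi)$, then $\cos(a+iq)=\cos a\cosh q-i\sin a\sinh q$ has argument at least $a$ in absolute value. On the sector $\Sigma=\{|\arg z|\le\pi/2+1/N\}$, we thus have $\operatorname{Re}\arccos(s/z)\le\pi/2+1/N$, and so $|G|\le e$.

Let $M(z)=z^{p-1}(1+z)^{-p-1}G(z)$. For $w\ge0$, define
$$k_0(w)=\frac1{2\pi i}\int_{\partial\Sigma}e^{wz}M(z)\,dz,$$
with the contour oriented upward. This is real by symmetry. On the contour, $|e^{wz}|\le e^{-w|z|/(2N)}$ and $|M(z)|\le C|z|^{p-1}(1+|z|)^{-p-1}$. Therefore
$$|k_0(w)|\le C\min\{1,(N/w)^p\}\le C_0N^p(1+w)^{-p}.$$
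Fubini's theorem and Cauchy's formula show that $k_0$ has Laplace transform $M$ on $\mathbb H$.

Set $k(w)=k_0(w-1)/(C_0N^p)$. Then $D(z)=e^{-z}M(z)/(C_0N^p)$, and $D(0)=0$ by continuity.

For $0<z<s$, write $s/z=\cosh q$. Then $G(z)=e^{-\pi N/2}\cos Nq$, and
$$|G'(z)|=e^{-\pi N/2}\,\frac{N|\sin Nq|}{\sinh q}\,\frac s{z^2}\le e^{-\pi N/2}N^2\frac s{z^2}.$$
Since $p\ge3$, this gives the bound on $D'$. The bound on $D(s')$ follows from $\cosh a\ge e^a/2$. ∎

**Lemma 7.** *Suppose the frailty law $\nu$ dominates the measure $b\,w^{-p}\,dw$ on $[1,\infty)$, for a constant $b>0$. For every $N\ge1$, there are two allocation rules with*
$$\chi^2\le Cb^2e^{-\pi N}\Big(\frac1{u'(s)}+\frac1{1-m}\Big),\qquad|\psi_+-\psi_-|\ge\frac{cb}{m}\,N^{-p}e^{-N\arcsin(s/s')}.$$

*Proof.* Define $P_\pm(T=0,Z\in dw)=\nu(dw)/2\pm(b/4)k(w)\,dw$. These measures lie between $\nu/4$ and $3\nu/4$, so they specify allocation rules. Since $D(0)=0$, both rules treat half the population, and $v_\pm=u/2\mp(b/4)D$. Hence $|\psi_+-\psi_-|=bD(s')/(2m)$.

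On the scale $z=\Lambda(t)$, observed events have densities $v_\pm'\ge u'(s)/4$ on $(0,s]$. The probability of being untreated and censored is at least $(1-m)/4$. Therefore
$$\chi^2\le\frac{b^2}{u'(s)}\int_0^sD'(z)^2\,dz+\frac{b^2D(s)^2}{1-m}.$$
Lemma 6 gives both claims. ∎

**Lower bound in Theorem 3.** Suppose first that $\kappa>\delta$. Let $b=m\kappa/3$ and $w_0=2\kappa/3$. Give $Z$ density $bw^{-4}$ on $[1,\infty)$, an atom of mass $(m-b/2)/w_0$ at $w_0$, and the remaining mass at $0$.

This is a probability law, because the atom at $w_0$ has mass at most $3/(2K)\le3/4$ and the continuous part has mass $b/3<1/4$. Moreover $EZ=m$ and $EZ^2\le mw_0+b=Km^2$.

By (5) and $U(z)\le z$, we have $s'\in[1,2]$ and $u'(s)\ge m/2$. Concavity of $u$ gives $s/s'\le r$. Lemma 7 with $p=4$ now yields $n\chi^2\le C(\kappa/\delta)^2e^{-\pi N}$. Take $N=(2/\pi)\log(C_1\kappa/\delta)$, with $C_1$ a large absolute constant. Then $N\ge1$, $n\chi^2\le1/4$, and
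$$R_n\ge c\,\kappa\,N^{-4}(\delta/\kappa)^{\omega(r)},$$
which is the claimed bound.

If $\kappa\le\delta$, it suffices to show $R_n\ge c\delta$. Let $Z$ be uniform on $\{0,1\}$, which is allowed because $K\ge2$ and $m\le1/8$. Set
$$P_\pm(T=1\mid Z=1)=P_\pm(T=0\mid Z=0)=\tfrac12\pm c\delta .$$
Both rules treat half the population, and $\psi_\pm=1/2\pm c\delta$. The event densities differ by a relative amount $O(c\delta)$ and have total mass at most $m$. The probabilities of being untreated and censored differ by $O(mc\delta)$ and exceed $1/4$. Thus $n\chi^2\le Cc^2nm\delta^2=Cc^2$, which is at most $1/4$ for small $c$. ∎

**Lower bound in Theorem 4.** Let $\Gamma$ be gamma and $\Xi$ inverse gamma, independent, each with mean $1$ and variance $\sigma^2$. For $\eta\in(0,1)$, the frailty $Z=(1-\eta)\Gamma+\eta\Xi$ is a generalized gamma convolution with mean $1$ and variance at most $\sigma^2$.

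The density of $\Xi$ is positive and decays like $w^{-3-\sigma^{-2}}$. Restricting the convolution to $(1-\eta)\Gamma\le1/2$ shows that $Z$ has density at least $bw^{-p}$ on $[1,\infty)$, where $p=\lceil3+\sigma^{-2}\rceil$ and $b>0$.

Apply Lemma 7 with $N=\pi^{-1}\log(C_\eta n)$, for a large constant $C_\eta$. For $n\ge2$, it gives
$$R_n\ge c_\eta(\log n)^{-p}\,n^{-\arcsin(s/s')/\pi}.$$
As $\eta\downarrow0$, the function $u(z)$ converges to $1-(1+\sigma^2z)^{-1/\sigma^2}$. Hence $s/s'$ converges to the ratio in Theorem 4. Letting first $n\to\infty$ and then $\eta\downarrow0$ gives $\liminf_n\log R_n/\log n\ge-\beta$. ∎
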